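# How Closely Can a Latin Hypercube Sample Reproduce a Dependent Distribution?

Claude

*Autonomous unpublished manuscript*

Stein (1987) turned a random sample of size $N$ from a $K$-variate distribution into a Latin hypercube by moving each coordinate a distance of order $N^{-1/2}$ on the probability scale. The smallest mean displacement that any method can guarantee for all distributions with continuous marginals is determined here up to absolute constants. It is zero for $K\le2$. For $K\ge3$ and $N$ above an absolute constant, it is of order $N^{-1}\{\kappa\log(eN/\kappa)\}^{1/2}$, where $\kappa=\min(K,N)$. For each $K$, one singular distribution attains the lower bound at all of these sample sizes. It is also shown that a Clayton or Gumbel copula other than independence has no exact Latin hypercube sample of any size $N\ge3$ once $K$ exceeds a threshold depending only on its parameter. The main construction also determines the order of the worst-case root mean squared discrepancy of $K$ permutations of $n$ objects for all $3\le K\le n$.

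KEY WORDS: Copula; Rank procedure; Minimax bias; Discrepancy of permutations; Martingale.

## 1. INTRODUCTION

Consider a computer model whose input $\mathbf X=(X_1,\ldots,X_K)$ has a known distribution $F$ and whose output $h(\mathbf X)$ is expensive to evaluate. We choose $N$ inputs $\mathbf Z_1,\ldots,\mathbf Z_N$ and estimate $Eh(\mathbf X)$ by

$$\bar h(\mathbf Z)=N^{-1}\sum_{j=1}^N h(\mathbf Z_j).\tag{1}$$

Two things are commonly asked of the inputs. Each should have distribution $F$, so that (1) is unbiased. Together they should stratify every marginal, so that the additive part of $h$ contributes little error. For independent components, Latin hypercube sampling (McKay, Beckman, and Conover 1979) provides both.

For dependent components, the standard methods give up one or the other. Iman and Conover (1982) and Stein (1987, sec. 5) kept the stratification and approximated $F$. Mondal and Mandal (2020) kept $F$ by transforming a Latin hypercube, and their points need not form a Latin hypercube in the original variables. Stein showed, for sufficiently regular marginals, that each of his points is within $O_p(N^{-1/2})$ of a point with distribution $F$. He warned that this was too weak to give a variance formula and that his points could leave the range of $\mathbf X$. Central limit theorems for his procedure were later obtained under regularity conditions by Packham and Schmidt (2010) and Aistleitner, Hofer, and Tichy (2012). I ask how much of the distortion is due to the procedure and how much is forced by stratification itself. The answer is given by

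$$\rho=\rho(N,K)=N^{-1}\{\kappa\log(eN/\kappa)\}^{1/2},\qquad \kappa=\min(K,N).\tag{2}$$

In Section 2, I define the distortion of a sampling scheme. In Section 3, I show that for $K\ge3$ and $N$ above an absolute constant, its best worst-case value is of order $\rho$. In Section 4, I give the consequences for mean squared error. In Section 5, I show that exact sampling can be impossible even for familiar smooth copulas. In Section 6, I apply the construction to the discrepancy of permutations. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. LATIN HYPERCUBES WITH DEPENDENT COMPONENTS

Assume that the marginals of $F$ are continuous, and transform them to be uniform on $[0,1]$, so that $F$ is a *copula*. The *strata* are the intervals $[(i-1)/N,i/N)$, with the last one closed. A list of $N$ points is a *Latin hypercube* if each coordinate takes exactly one value in each stratum. Distances, including those in Lipschitz conditions, are measured by $\|\mathbf x\|=K^{-1}\sum_k|x_k|$.

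A *scheme* for $F$ is a random Latin hypercube $\mathbf Z_1,\ldots,\mathbf Z_N$ together with vectors $\mathbf Y_1,\ldots,\mathbf Y_N$, each having distribution $F$. The $\mathbf Y_j$'s may depend on one another in any way. For $q=1,2$, the *distortion* of the scheme is

$$d_q=\Big\{(NK)^{-1}\sum_{j=1}^N\sum_{k=1}^K E|Z_{jk}-Y_{jk}|^q\Big\}^{1/q}.$$

Let $D_q(F,N)$ be the infimum of $d_q$ over all schemes. We have $d_1\le d_2$, and the bias of (1) is at most $\Lambda d_1$ when $h$ has Lipschitz constant $\Lambda$.

Given the $\mathbf Y_j$'s, Stein's rank procedure sets

$$Z_{jk}=N^{-1}(r_{jk}-1+\xi_{jk}),\tag{3}$$

where $r_{jk}$ is the rank of $Y_{jk}$ among $Y_{1k},\ldots,Y_{Nk}$ and the $\xi_{jk}$'s are independent uniform variables on $[0,1]$. Define

$$\Delta_k(t)=\#\{j:Y_{jk}\le t\}-Nt.\tag{4}$$

Then (3) has distortion

$$d_2^2=(KN^2)^{-1}\sum_{k=1}^K\int_0^1E\Delta_k(t)^2\,dt.\tag{5}$$

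To see this, let $H$ be the empirical distribution function of the $k$th coordinates. Given the $\mathbf Y_j$'s, their mean squared displacement is $\int\{H^{-1}(u)-u\}^2du$. This equals $\int\{H(t)-t\}^2dt$, because both are the integral of $2|u-t|$ over the region between the graph of $H$ and the diagonal. Stein took the $\mathbf Y_j$'s to be independent, and (5) then gives $d_2^2=1/(6N)$ for every $F$.

When $K=2$, no distortion is necessary. Multiply the probabilities of the $N^2$ grid cells by $N$. The resulting matrix is doubly stochastic, so by Birkhoff's theorem it is the expectation of a random permutation matrix. Draw one point from $F$ conditioned on each selected cell, and list the points in random order. They form a Latin hypercube, and each has distribution $F$. I call a sample with these two properties *exact*.

## 3. THE SMALLEST POSSIBLE DISTORTION

The situation changes at $K=3$. The main result is the following lower bound, which holds for each individual set of points and hence for every way of randomizing them.

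**Theorem 1.** There are absolute constants $c>0$ and $N_0$ such that, for every $K\ge3$, some copula $F_K$ concentrated on a compact set $S_K$ has the following properties.

(a) For every $N\ge1$ and any $N$ points of $S_K$, the functions (4) satisfy

$$K^{-1}\sum_{k=1}^K\int_0^1|\Delta_k(t)|\,dt\ \ge\ cN\rho .$$

(b) Let $h(\mathbf x)=\min_{\mathbf y\in S_K}\|\mathbf x-\mathbf y\|$, which has Lipschitz constant 1 and mean 0 under $F_K$. For every $N\ge N_0$, every Latin hypercube $\mathbf z$ of size $N$ has $\bar h(\mathbf z)\ge c\rho$. In particular, $D_1(F_K,N)\ge c\rho$.

The proof is in Appendix A. Note that neither $F_K$ nor $h$ depends on $N$. The bound is attained by keeping the rank procedure and changing the sample to which it is applied.

**Theorem 2.** For every copula $F$, every $N\ge1$, and every $0<\varepsilon\le1$, there are exchangeable $\mathbf Y_1,\ldots,\mathbf Y_N$, each with distribution $F$, such that

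$$E\Delta_k(t)^2\le C\varepsilon^{-1}N^2\rho^2\quad\text{for all }k\text{ and }t.\tag{6}$$

Applying (3) to them gives a scheme with $d_2\le C\varepsilon^{-1/2}\rho$.

The proof is in Appendix B. The parameter $\varepsilon$ is used in Section 4. Taking $\varepsilon=1$, we obtain the following.

**Corollary 1.** For $K\ge3$ and $N\ge N_0$,

$$c\rho\le\sup_F D_1(F,N)\le\sup_F D_2(F,N)\le C\rho .$$

There are thus three regimes. For $K\le2$, the distortion can be removed. For $3\le K=o(N)$, Stein's rate $N^{-1/2}$ can be improved to $N^{-1}\{K\log(N/K)\}^{1/2}$, and in the worst case no further. In particular, the rate $N^{-1}$ suggested by the width of a stratum is unattainable even for one fixed trivariate distribution. When $K$ is at least a fixed multiple of $N$, Stein's original procedure is already worst-case optimal up to a constant.

The lower bound starts from the three orderings of ternary strings with which Newman, Neiman, and Nikolov (2012) disproved Beck's three-permutations conjecture. It also uses a martingale that Franks (2018) associated with these orderings. I add two ingredients. One is a perturbation of the probabilities that creates a rounding error at a fixed fraction of the scales, whatever the sample size. The other is to superimpose of order $K$ copies of the construction, so that the factors $K$ and $\log(N/K)$ multiply rather than add. Amplifying discrepancy by a product construction is a familiar idea; see, for example, Li and Nikolov (2024).

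The upper bound combines known tools. These are the block constraints of Bohus (1990), the steps of the cube method (Deville and Tillé 2004), and the covariance condition of Bansal and Garg (2017) and Bansal (2019).

## 4. MEAN SQUARED ERROR

For independent components, Stein showed that Latin hypercube sampling asymptotically removes the variance of the best additive fit to $h$. The distortion in Theorem 2 is small enough to preserve this property under any dependence. For an additive function $f(\mathbf x)=\sum_kf_k(x_k)$, let $V(f)$ be the sum of the total variations of the $f_k$'s.

**Theorem 3.** The scheme in Theorem 2 can be chosen so that the following holds for all measurable $h$ and all additive $f$ with $V(f)<\infty$. If $h$ takes values in an interval of length $\Lambda$, then $\bar h(\mathbf Y)$ is unbiased and has standard deviation at most

$$\Big\{\frac{1+\varepsilon}{N}\operatorname{var}_F(h-f)\Big\}^{1/2}+C\varepsilon^{-1/2}\rho\,\{\Lambda+V(f)\}.\tag{7}$$

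If $h$ has Lipschitz constant $\Lambda$, then (7) also bounds the root mean squared error of the Latin hypercube estimator $\bar h(\mathbf Z)$.

The proof is in Appendix B. For fixed $F$ and Lipschitz $h$, the choice $\varepsilon=N^{-1/2}$ gives

$$\limsup_{N\to\infty}N\,E\{\bar h(\mathbf Z)-Eh\}^2\le\inf_f\operatorname{var}_F(h-f).$$

Related trade-offs between balance and robustness appear in the design of randomized experiments (Harshaw, Sävje, Spielman, and Zhang 2024; Cytrynbaum 2026).

For $K\ge3$ and $N\ge N_0$, Theorem 1 shows that the order $\rho$ in (7) cannot be reduced for either estimator. For Latin hypercubes, take the function in part (b) and $f=0$. For points that each have distribution $F_K$, part (a) implies that some marginal probability $\Pr(X_k\le t)$ is estimated with root mean squared error at least $c\rho$, although the integrand is exactly additive. With independent components, Latin hypercube sampling estimates all such probabilities with standard deviation at most $1/(2N)$, however large $K$ is.

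## 5. APPLICATION TO CLAYTON AND GUMBEL COPULAS

The copula $F_K$ is singular, so one might hope that the smooth copulas used in practice have exact samples, at least for large $N$. Consider the Clayton and Gumbel copulas, given respectively by

$$\Big\{1+\sum_{k=1}^K(t_k^{-\theta}-1)\Big\}^{-1/\theta}\quad(\theta>0),\qquad \exp\Big[-\Big\{\sum_{k=1}^K(-\log t_k)^\theta\Big\}^{1/\theta}\Big]\quad(\theta>1).$$

**Theorem 4.** For either family and each $\theta$ in the stated range, there are $K_0(\theta)$ and $c(\theta)>0$ with the following property. For all $K\ge K_0(\theta)$ and $N\ge3$, there is a function $h$ with $|h|\le1$ such that

$$\bar h(\mathbf z)\le Eh-c(\theta)/N$$

for every Latin hypercube $\mathbf z$ of size $N$. Hence no exact sample exists. For the Clayton copula with $\theta\ge4$, the conclusion holds for all $K\ge3$ and $N\ge2$.

The proof is in Appendix C. The last case has a simple explanation. Call a point *low* if at least two of its first three coordinates are in the lowest stratum. A Latin hypercube has at most one low point, whereas $N$ points from this copula contain more than one on average. The general statement covers arbitrarily weak dependence, and its threshold on $K$ does not involve $N$. Thus increasing the sample size never restores exactness.

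## 6. APPLICATION TO THE DISCREPANCY OF PERMUTATIONS

Take $K$ permutations of $n$ objects, and give each object a sign $\pm1$. Let $s_{ki}$ be the sum of the first $i$ signs in the $k$th permutation, and define

$$P_q(n,K)=\max_{\text{permutations}}\ \min_{\text{signs}}\Big\{(Kn)^{-1}\sum_{k=1}^K\sum_{i=1}^n|s_{ki}|^q\Big\}^{1/q}.$$

The quantity $P_2$ is the worst-case root mean squared discrepancy. Franks (2018) noted that the method of Spencer, Srinivasan, and Tetali (2001) gives $P_2\le C(K\log n)^{1/2}$, and he proved that $P_2(n,6)\ge c(\log n)^{1/2}$ along a sequence of values of $n$. Hadamard matrices give the standard lower bound of order $K^{1/2}$. These are the best earlier bounds that I know of, and they leave the joint dependence on $n$ and $K$ open. Bansal and Nikolov (2026) survey the subject.

**Theorem 5.** For all $3\le K\le n$,

$$c\{K\log(en/K)\}^{1/2}\le P_1(n,K)\le P_2(n,K)\le C\{K\log(en/K)\}^{1/2}.$$

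The proof is in Appendix D. The lower bound also applies to the usual discrepancy, defined with $\max|s_{ki}|$. It is of larger order than both $K^{1/2}$ and the $\log n$ bound of Newman et al. (2012) when $K/\log n\to\infty$ and $K/n\to0$. I make no claim that it is sharp for the maximum.

## 7. CONCLUSIONS

With three or more dependent inputs, stratifying the marginals and reproducing the joint distribution can be incompatible. For large $N$, the worst-case size of the conflict is of order $\rho$. This is so whether one insists on a Latin hypercube and accepts bias or insists on the correct distribution and accepts imbalance. Particular copulas may allow much less distortion, although Theorem 4 shows that even standard ones need not allow exact sampling. The sample in Theorem 2 is built from the probabilities of all $N^K$ grid cells. It establishes what is attainable, and I have not tried to make it computationally efficient.

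## APPENDIX A: PROOF OF THE LOWER BOUND

Since $x\log(eN/x)$ increases on $(0,N]$, we have

$$\log(eN)\le N^2\rho^2\le N.\tag{A.1}$$

In this appendix and the next, $|\mathbf v|$ is Euclidean length.

### Three Orderings and a Martingale

Let $\Omega$ be the set of infinite sequences $\omega=(\omega_1,\omega_2,\ldots)$ of digits $0,1,2$, with arithmetic on digits taken modulo 3. Let $\lambda$ be the measure under which the digits are independent and uniform. A finite word is identified with the set of sequences that begin with it. For $s=0,1,2$, let $<_s$ be the lexicographic order obtained after adding $s$ to every digit.

Let $\phi$ be a finite signed measure on $\Omega$. For $\ell\ge0$, write $w$ for the first $\ell$ digits of $\omega$ and $d$ for the next one, and define

$$g_\ell(\omega)=\tfrac12\{\phi(w,d-1)-\phi(w,d+1)\},\qquad G_\phi=\sum_{\ell\ge0}g_\ell .$$

As $\ell$ varies, the sets $(w,d\pm1)$ partition $\Omega\setminus\{\omega\}$, so the series converges absolutely and boundedly. The average of $g_\ell$ over $d$ is zero. Thus the $g_\ell$'s are martingale differences under $\lambda$, and $\int G_\phi\,d\lambda=0$. Also, $G_\phi$ is linear in $\phi$.

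The set $(w,d-1)$ precedes $\omega$ in two of the three orders, and $(w,d+1)$ precedes it in one. Hence, whenever $\phi\{\omega\}=0$,

$$\sum_{s=0}^2\phi\{\omega':\omega'<_s\omega\}=\tfrac32\phi(\Omega)+G_\phi(\omega).\tag{A.2}$$

**Lemma A.1.** If $\lambda(|g_\ell|\ge1/8)\ge1/24$ for $L$ values of $\ell$, then $\int|G_\phi|\,d\lambda\ge cL^{1/2}$.

*Proof.* The number of these $\ell$ for which $|g_\ell|\ge1/8$ is at most $L$ and has mean at least $L/24$. It is therefore at least $L/48$ with probability at least $1/48$. Burkholder's (1973) weak-type inequality states that a martingale $(m_n)$ with differences $(g_\ell)$ satisfies

$$t\Pr\Big\{\Big(\sum_\ell g_\ell^2\Big)^{1/2}>t\Big\}\le3\sup_nE|m_n|.$$

Here the supremum is at most $\int|G_\phi|\,d\lambda$. Take $t=(L/48)^{1/2}/16$. ∎

### A Measure That Is Hard to Round

Put $u_\ell(\omega)=\sum_{i\le\ell}3^{-i}\omega_i$, and let $b(0)=1$, $b(1)=-1$, and $b(2)=0$. Define the probability measure $\mu$ by

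$$\frac{d\mu}{d\lambda}(\omega)=1+\sum_{\ell\ge2}2^{-\ell}u_\ell(\omega)\,b(\omega_{\ell+1}).$$

The density lies between $1/2$ and $3/2$. Let $w$ be a word of length $\ell\ge2$. The terms of the sum with index below $\ell$ are constant on $w$, and those with index above $\ell$ integrate to zero on each $(w,d)$. Thus

$$\mu(w,0)-\mu(w,2)=6^{-\ell}u_\ell(w)/3.\tag{A.3}$$

**Lemma A.2.** There is an absolute constant $\nu_0\ge e$ with the following property. Let $\nu>0$, let $\phi$ be a sum of $n\ge0$ unit point masses minus $\nu\mu$, and put $R(\phi)=|\phi(\Omega)|+\int|G_\phi|\,d\lambda$. Then

$$R(\phi)^2\ge c\log\nu\quad\text{if }\nu\ge\nu_0,\qquad R(\phi)^2\ge cn\quad\text{if }\nu<\nu_0 .$$

*Proof.* Consider $\ell\ge2$ such that

$$3\cdot6^\ell\le\nu\le\tfrac34\,18^\ell.\tag{A.4}$$

Put $B=\nu6^{-\ell}/3\ge1$ and $\alpha=3^{-\ell}B\le1/4$. The point masses contribute integers to $\phi$. By (A.3), when $\omega_{\ell+1}=1$, the quantity $2|g_\ell|$ is therefore at least the distance from $Bu_\ell$ to the nearest integer.

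Under $\lambda$, $Bu_\ell$ is uniform on the $3^\ell$ multiples of $\alpha$ in $[0,B)$. Each interval $[i+1/4,i+3/4]$ with integer $0\le i<\lfloor B\rfloor$ contains at least $1/(4\alpha)$ of them. Together these intervals contain at least $B/(8\alpha)=3^\ell/8$. Since $\omega_{\ell+1}$ is independent of $u_\ell$, we obtain $\lambda(|g_\ell|\ge1/8)\ge1/24$. If $\nu_0$ is large enough and $\nu\ge\nu_0$, at least $c\log\nu$ values of $\ell$ satisfy (A.4). Lemma A.1 gives the first claim.

Now let $\nu<\nu_0$ and $n\ge1$. If $n>2\nu$, then $|\phi(\Omega)|\ge n/2$, which suffices. Otherwise $n<2\nu_0$, and it is enough to show that $R(\phi)\ge c$. Choose an absolute $\ell_0$ such that $\nu_0\mu(w)\le1/2$ for all words of length at least $\ell_0$.

Fix one of the $n$ points. The number of points that share its first $\ell$ digits is nonincreasing in $\ell$ and lies between 1 and $n$. It is thus the same at $\ell$ and $\ell+1$ for some $\ell_0\le\ell<\ell_0+n$. For the corresponding word $w$, one set $(w,d)$ has $\phi$-measure at least $1/2$, and the other two have nonpositive measure. Hence $g_\ell\ge1/4$ on $(w,d+1)$. Because $g_\ell$ is a difference of two conditional expectations of $G_\phi$,

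$$2\int|G_\phi|\,d\lambda\ge\int|g_\ell|\,d\lambda\ge3^{-\ell-1}/4\ge c.\qquad∎$$

### Sign Vectors

Call $\boldsymbol\sigma\in\{-1,1\}^M$ *balanced* if each sign occurs at least $M/4$ times. The next lemma is an instance of the small-ball argument of Koltchinskii and Mendelson (2015).

**Lemma A.3.** There is an absolute $C_1\ge2$ such that, if $M\ge64$ and $m\ge C_1M$, some $\boldsymbol\sigma_1,\ldots,\boldsymbol\sigma_m\in\{-1,1\}^M$ satisfy

$$\sum_{i\in I}|\boldsymbol\sigma_i'\mathbf v|\ge m|\mathbf v|/32\quad\text{for all }\mathbf v\in\mathbb R^M,\tag{A.5}$$

where $I$ is the set of $i$ for which $\boldsymbol\sigma_i$ is balanced.

*Proof.* Let $\boldsymbol\sigma$ be uniform. Since $E(\boldsymbol\sigma'\mathbf v)^4\le3|\mathbf v|^4$, the Paley–Zygmund inequality gives $\Pr(|\boldsymbol\sigma'\mathbf v|\ge|\mathbf v|/2)\ge3/16$. By Chebyshev's inequality, $\boldsymbol\sigma$ is unbalanced with probability at most $4/M\le1/16$. The event that $\boldsymbol\sigma$ is balanced and $|\boldsymbol\sigma'\mathbf v|\ge|\mathbf v|/2$ thus has probability at least $1/8$.

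Each such event is the intersection of a fixed set with a union of two half-spaces. These events therefore form a class of Vapnik–Chervonenkis dimension at most $CM$. For a class of dimension $v$ and $m$ independent draws, the expected largest difference between frequency and probability is at most $C(v/m)^{1/2}$ (Vershynin 2018, theorem 8.3.23). For large enough $C_1$, some sample consequently gives every event a frequency of at least $1/16$. This implies (A.5). ∎

Let $m=\lfloor K/3\rfloor$. If $m\ge64C_1$, take $M=\lfloor m/C_1\rfloor$ and the vectors of Lemma A.3. Otherwise take $M=1$, every $\sigma_i=1$, and $I=\{1,\ldots,m\}$. In both cases (A.5) holds and $cK\le M\le K$.

### The Copula

Define $t_s(\omega)=\mu\{\omega':\omega'<_s\omega\}$. This function is nondecreasing for $<_s$. It maps the words of any given length, taken in that order, into consecutive intervals whose lengths are their $\mu$-measures. It follows that $t_s$ is continuous and is uniformly distributed under $\mu$.

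Let $p_i$ be the fraction of positive entries of $\boldsymbol\sigma_i$. For $a\in\{1,\ldots,M\}$, $i\le m$, and $s=0,1,2$, put

$$T_{is}(a,\omega)=\begin{cases}p_i\,t_s(\omega)&\text{if }\sigma_{ia}=1,\\ p_i+(1-p_i)\,t_s(\omega)&\text{if }\sigma_{ia}=-1.\end{cases}$$

These are $3m$ coordinates of a map $\mathbf T$ into $[0,1]^K$. Any remaining coordinates repeat the first. Let $F_K$ be the distribution of $\mathbf T(a,\omega)$ when $a$ is uniform and, independently, $\omega$ has distribution $\mu$. Its marginals are uniform, and the range $S_K$ of $\mathbf T$ is compact.

### Proof of Theorem 1

Write the given points as $\mathbf T(a_j,\omega^{(j)})$. Let $\nu=N/M$, and define

$$\phi_a=\sum_{j:\,a_j=a}\delta_{\omega^{(j)}}-\nu\mu,\qquad \phi_i^{\pm}=\sum_{a:\,\sigma_{ia}=\pm1}\phi_a .$$

Note that $\phi_i^+(\Omega)+\phi_i^-(\Omega)=0$. Let $\mathbf G(\omega)$ and $\mathbf v$ be the vectors with entries $G_{\phi_a}(\omega)$ and $\phi_a(\Omega)$. Put $A_i=\sum_s\int_0^1|\Delta_{is}(t)|\,dt$, where $\Delta_{is}$ is (4) for the coordinate $T_{is}$.

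Suppose that $M>1$ and $i\in I$. For almost every $\omega$, the value $t_s(\omega)$ differs from 0, from 1, and from every $t_s(\omega^{(j)})$. For such $\omega$,

$$\Delta_{is}\big(p_it_s(\omega)\big)=\phi_i^+\{\omega'<_s\omega\},$$

$$\Delta_{is}\big(p_i+(1-p_i)t_s(\omega)\big)=\phi_i^+(\Omega)+\phi_i^-\{\omega'<_s\omega\}.$$

By (A.2), the sums of these expressions over $s$ are $\beta_i+G_{\phi_i^+}(\omega)$ and $\beta_i+G_{\phi_i^-}(\omega)$, where

$$\beta_i=\tfrac32\phi_i^+(\Omega)=\tfrac34\boldsymbol\sigma_i'\mathbf v.$$

Split each integral in $A_i$ at $p_i$ and write the two parts as integrals with respect to $\mu$. Using $1/4\le p_i\le3/4$, $\mu\ge\lambda/2$, and the triangle inequality, we obtain

$$A_i\ge\tfrac18\int\big(|\beta_i+G_{\phi_i^+}|+|\beta_i+G_{\phi_i^-}|\big)\,d\lambda .$$

The two functions inside the absolute values have mean $\beta_i$, and their difference is $\boldsymbol\sigma_i'\mathbf G$. Therefore

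$$A_i\ge\tfrac18\max\Big(\int|\boldsymbol\sigma_i'\mathbf G|\,d\lambda,\ |\boldsymbol\sigma_i'\mathbf v|\Big).\tag{A.6}$$

If $M=1$, then $p_i=1$ and $\mathbf v=0$. The same calculation gives $A_i\ge\frac12\int|G_{\phi_1}|\,d\lambda$, so (A.6) still holds.

Sum (A.6) over $I$, and apply (A.5) to $\mathbf v$ and to each $\mathbf G(\omega)$. By Jensen's inequality for the Euclidean norm,

$$\sum_{i\in I}A_i\ge cm\Big(|\mathbf v|+\int|\mathbf G|\,d\lambda\Big)\ge cK\Big\{\sum_{a=1}^MR(\phi_a)^2\Big\}^{1/2}.$$

If $\nu<\nu_0$, Lemma A.2 and (A.1) bound the last sum below by $cN\ge cN^2\rho^2$. If $\nu\ge\nu_0$, the sum is at least $cM\log\nu$. This is again at least $cN^2\rho^2$, since $\kappa\le CM$ and $\log(eN/\kappa)\le\log(e\nu)\le2\log\nu$. Part (a) follows.

For (b), let $\mathbf y_j$ be a point of $S_K$ nearest to $\mathbf z_j$. Let $H_k$ and $H_k^*$ be the empirical distribution functions of the $y_{jk}$'s and the $z_{jk}$'s. Since $\mathbf z$ is a Latin hypercube, $|H_k^*(t)-t|\le1/N$. Hence

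$$N^{-1}\sum_j|z_{jk}-y_{jk}|\ge\int_0^1|H_k-H_k^*|\,dt\ge N^{-1}\int_0^1|\Delta_k|\,dt-N^{-1}.$$

Averaging over $k$ and using (a), we have $\bar h(\mathbf z)\ge c\rho-1/N$. By (A.1), this is at least $c\rho/2$ once $N$ exceeds an absolute constant. Finally, any scheme for $F_K$ has $\mathbf Y_j\in S_K$ almost surely, so $\|\mathbf Z_j-\mathbf Y_j\|\ge h(\mathbf Z_j)$. ∎

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

The first lemma is a version of a result of Bansal and Garg (2017), with a proof included for completeness. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

**Lemma B.1.** If $W$ is a subspace of $\mathbb R^n$ with $\dim W\ge n/\gamma>0$, there is a nonzero positive semidefinite matrix $U$ with range in $W$ such that $U\preceq\gamma\operatorname{diag}U$.

*Proof.* Suppose not. The matrices $\gamma\operatorname{diag}U-U$, for positive semidefinite $U$ with trace 1 and range in $W$, then form a compact convex set that misses the positive semidefinite cone. By separation, some positive semidefinite $Q$ has negative inner product with all of them. By compactness, we may take $Q$ positive definite.

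Taking $U$ of rank 1 gives $\mathbf w'Q\mathbf w>\gamma\,\mathbf w'(\operatorname{diag}Q)\mathbf w$ for all nonzero $\mathbf w\in W$. The correlation matrix of $Q$ thus has at least $\dim W$ eigenvalues greater than $\gamma$. This is impossible, since its trace is $n$. ∎

**Lemma B.2.** Let a finite set carry $K$ linear orders and numbers $x_i\in[0,1]$ whose sum is a positive integer $N$. For $0<\varepsilon\le1$, there are random $J_i\in\{0,1\}$ with $EJ_i=x_i$ and $\sum J_i=N$ such that

$$\operatorname{var}\sum_{i\in P}J_i\le160\,\varepsilon^{-1}N^2\rho^2\tag{B.1}$$

for every initial segment $P$ of every order, and

$$\operatorname{var}\sum_i a_iJ_i\le(1+\varepsilon)\sum_ia_i^2x_i+2\varepsilon^{-1}\max_ia_i^2\tag{B.2}$$

for all real numbers $a_i$.

*Proof.* I move $\mathbf x$ to a vertex of the unit cube by a martingale. Call an index *free* if its current value is strictly between 0 and 1. Only free coordinates move. A *phase* that starts with $n$ free indices lasts until at most $n/2$ remain.

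At the start of a phase, give each free index the weight $1/n+x_i/N$, using its current value. The total weight is at most 2. Put $\eta=16K/(\varepsilon n)$. In each order, and for each positive multiple of $\eta$, mark the shortest initial segment whose weight reaches that multiple, if there is one. At most $2K/\eta=\varepsilon n/8$ segments are marked.

Suppose that $n'>n/2$ indices are currently free. Let $W$ consist of the vectors on these indices that sum to zero, both overall and on each marked segment. There are fewer than $\varepsilon n'/4$ marked segments, which leaves two cases.

- If $n'\ge4/\varepsilon$, then $\dim W\ge(1-\varepsilon/2)n'\ge n'/(1+\varepsilon)$. Put $\gamma=1+\varepsilon$.
- If $n'<4/\varepsilon$, then no segment is marked. Also $n'\ge2$, because the total is an integer. Thus $\dim W=n'-1\ge n'/2$. Put $\gamma=2$.

Take $U$ from Lemma B.1, and write $U=\sum_r\mathbf w_r\mathbf w_r'$ with nonzero $\mathbf w_r\in W$. Let $\alpha_r^+$ and $\alpha_r^-$ be the largest multiples of $\mathbf w_r$ and $-\mathbf w_r$ that can be added to $\mathbf x$ without leaving the cube. Choose $r$ with probability proportional to $1/(\alpha_r^+\alpha_r^-)$. Then add $\alpha_r^+\mathbf w_r$ or $-\alpha_r^-\mathbf w_r$, with probabilities that make the mean zero.

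This step fixes at least one more coordinate, so the process ends at a vertex $\mathbf J$. The conditional covariance matrix $\Sigma$ of the step is proportional to $U$, so

$$\Sigma\preceq\gamma\operatorname{diag}\Sigma.\tag{B.3}$$

Martingale increments are orthogonal, and a coordinate with current value $x_i$ has remaining variance $x_i(1-x_i)$. By (B.3), the steps with $n'\ge4/\varepsilon$ contribute at most $(1+\varepsilon)\sum a_i^2x_i$ to the variance in (B.2). The later steps contribute at most $2(4/\varepsilon)(1/4)\max a_i^2$. This proves (B.2).

Since $\gamma\le2$, the variance in (B.1) is always at most $2N$, which settles the case $K>N$. Let $K\le N$. In any phase, $P$ is the disjoint union of a marked or empty segment and a set whose free part $R$ has weight less than $\eta$. The sum over the marked segment does not change during the phase. Moreover, $R$ has at most $\min(n,\eta n)$ elements, and $\sum_Rx_i\le\eta N$ at the start of the phase. The conditional variance accumulated by $P$ in the phase is therefore at most

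$$2\sum_{i\in R}x_i(1-x_i)\le32\,\varepsilon^{-1}\min(n,\ K,\ KN/n).$$

Successive values of $n$ decrease by a factor of at least 2. The minima thus sum to at most $2K$ over phases with $n>N$, to at most $K\{1+\log_2(N/K)\}$ over those with $K<n\le N$, and to at most $2K$ over the rest. The total is at most $5K\log(eN/K)$, which proves (B.1). ∎

*Proof of Theorem 2.* Apply Lemma B.2 to the $N^K$ grid cells, with $x_i$ equal to $N$ times the probability of cell $i$. Uniformity of the marginals gives $x_i\le1$. The $k$th order sorts the cells by their $k$th stratum, with ties broken arbitrarily. Independently draw one point from $F$ conditioned on each selected cell, and list the points in random order. They are exchangeable, and each has distribution $F$ because $EJ_i=x_i$.

For $t$ a multiple of $1/N$, (6) follows from (B.1). For $(i-1)/N\le t\le i/N$, it follows from

$$\Delta_k((i-1)/N)-1\le\Delta_k(t)\le\Delta_k(i/N)+1.$$

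Equation (5) now gives the bound on $d_2$. ∎

*Proof of Theorem 3.* Put $r=h-f-E(h-f)$, so that $|r|\le\Lambda+V(f)$. Let $a_i$ and $v_i$ be the conditional mean and variance of $r$ in cell $i$. By (B.2),

$$\operatorname{var}\sum_jr(\mathbf Y_j)=\sum_ix_iv_i+\operatorname{var}\sum_ia_iJ_i\le(1+\varepsilon)N\,Er^2+2\varepsilon^{-1}\{\Lambda+V(f)\}^2.$$

Integration by parts gives $\bar f(\mathbf Y)-Ef=-N^{-1}\sum_k\int\Delta_k\,df_k$ almost surely. By (6) and Minkowski's inequality, this has $L^2$ norm at most $C\varepsilon^{-1/2}\rho V(f)$. Combining the two bounds and using $\rho\ge1/N$, we obtain (7).

A function with Lipschitz constant $\Lambda$ takes values in an interval of length $\Lambda$, since the cube has diameter 1. In addition, $\bar h(\mathbf Z)-\bar h(\mathbf Y)$ has $L^2$ norm at most $\Lambda d_2$. The last assertion follows from Theorem 2. ∎

## APPENDIX C: NONEXISTENCE OF EXACT SAMPLES

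I first prove the last assertion of Theorem 4. Let $h$ indicate that a point is low, as defined in Section 5. Every Latin hypercube has $N\bar h\le1$. With $\alpha=1/\theta$ and $u=N^{-\theta}\le1/16$, inclusion–exclusion gives

$$N\,Eh=3(2-u)^{-\alpha}-2(3-2u)^{-\alpha}.$$

The right side increases in $u$ on $[0,1/2]$, because $(3-2u)/(2-u)\ge4/3$ there. It is thus at least $\zeta(\alpha)=3\cdot2^{-\alpha}-2\cdot3^{-\alpha}$. The derivative of $\zeta$ on $[0,\infty)$ changes sign once, from positive to negative. Since $\zeta(0)=1$ and $\zeta(1/4)>1.003$, we have $\zeta(\alpha)>1$ for $0<\alpha\le1/4$, as required.

For the general assertion, I use the fact that the coordinates in both families are independent and identically distributed given a latent variable $W$ (Marshall and Olkin 1988). For $i=1,2,3$, let $O_i$ be the union of the $i$ lowest strata in the Clayton case and of the $i$ highest in the Gumbel case. Put $\pi_i=\Pr(X_1\in O_i\mid W)$. I claim that there are $B\ge1$ and $\beta\in[1/2,1)$, depending only on the family and $\theta$, such that

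$$\pi_2\le B\pi_1+\pi_3/6,\qquad \sup_{N\ge3}N\,E\pi_3^\beta<\infty,\qquad \inf_{N\ge3}N\Pr(\pi_1>1-\tau)>0\tag{C.1}$$

for every $0<\tau<1$.

*Clayton copula.* Here $W$ is gamma with shape $\alpha=1/\theta$ and scale 1, and $\pi_i=e^{-s_iW}$ with $s_i=(N/i)^\theta-1$. We have

$$\pi_2=\pi_1^\gamma\pi_3^{1-\gamma},\qquad\gamma=\frac{2^{-\theta}-3^{-\theta}}{1-3^{-\theta}}.$$

Take $B=6^{1/\gamma}$. If $B\pi_1\le\pi_3$, then $\pi_2\le\pi_3/6$. Otherwise $\pi_2\le\pi_3\le B\pi_1$. Next, $N\,E\pi_3^{1/2}=N(1+s_3/2)^{-\alpha}\le3\cdot2^\alpha$. Finally,

$$N\Pr(\pi_1>1-\tau)\ge N\Pr(W<\tau N^{-\theta})\ge e^{-1}\tau^\alpha/\Gamma(1+\alpha).$$

*Gumbel copula.* Here $Ee^{-sW}=\exp(-s^\alpha)$ with $\alpha=1/\theta<1$, and $\pi_i=1-e^{-s_iW}$ with $s_i=\{-\log(1-i/N)\}^\theta$. When $N=3$, read $\pi_3=1$. Concavity gives $\pi_2\le(s_2/s_1)\pi_1\le4^\theta\pi_1$.

For $N\ge4$, we have $s_3^\alpha\le6/N$. Markov's inequality applied to $1-\exp(-s_3W/x)$ then gives

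$$\Pr(\pi_3>x)\le\Pr(s_3W>x)\le2(s_3/x)^\alpha\le12x^{-\alpha}/N.$$

Integrating over $0<x<1$ gives the second condition for any $\beta\in(\max(\alpha,1/2),1)$. The third follows from $s_1\ge N^{-\theta}$ and the stable tail formula $\Pr(W>y)\sim y^{-\alpha}/\Gamma(1-\alpha)$.

*Completion of the proof.* Let $U_i(\mathbf x)$ be the fraction of the coordinates of $\mathbf x$ that lie in $O_i$. Put $\tau=1/(8B)$ and

$$h=\tfrac14\,1\{U_1>1-2\tau\}-(U_2-BU_1-U_3/6)_+ ,$$

so that $|h|\le1$. Over the points of a Latin hypercube, $U_i$ sums to $i$. At most one point can therefore have $U_1>1-2\tau$. If one does, then the sums of $U_1$, $U_2$, and $U_3$ over the other points are at most $2\tau$, at least 1, and at most 3, respectively. Their values of $U_2-BU_1-U_3/6$ then sum to at least $1-1/4-1/2=1/4$. Thus $\bar h\le0$ for every Latin hypercube.

Given $W$, the variable $KU_i(\mathbf X)$ is binomial, so

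$$E(|U_i-\pi_i|\mid W)\le\min\{2\pi_i,(\pi_i/K)^{1/2}\}\le2K^{\beta-1}\pi_3^\beta .$$

Markov's inequality and the first condition in (C.1) now give

$$N\,Eh\ge\tfrac14N\Pr(\pi_1>1-\tau)-2\{(4\tau)^{-1}+B+2\}K^{\beta-1}N\,E\pi_3^\beta .$$

By the other two conditions, the right side is at least some $c(\theta)>0$ for all $N\ge3$ once $K\ge K_0(\theta)$. ∎

## APPENDIX D: THE BOUNDS FOR PERMUTATIONS

For the upper bound in Theorem 5, append a dummy object to every permutation if $n$ is odd. Apply Lemma B.2 with all $x_i=1/2$ and $\varepsilon=1$, and use the signs $2J_i-1$. Then $Es_{ki}^2\le CK\log(en/K)$ for all $k$ and $i$, so some outcome has the required mean square.

For the lower bound, note first that $P_1\ge1/2$, because $s_{ki}$ is odd when $i$ is odd. It is therefore enough to prove, for $n\ge6$, that

$$P_1(n,K)\ge c\{K\log(en/K)\}^{1/2}-C.\tag{D.1}$$

Take $m$, $M$, $I$, and the $\boldsymbol\sigma_i$'s from Appendix A. We have $M\le n/6$, so $L=\lfloor\log_3(n/(2M))\rfloor\ge1$. Also $n<6M3^L$ and $ML\ge cK\log(en/K)$.

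*The objects.* Label the ternary words of length at most $L$ odd or even as follows. The empty word is even. For each word $w$ shorter than $L$, the word $(w,0)$ is odd, $(w,2)$ is even, and $(w,1)$ is labeled so that the three parities add to that of $w$.

For each $a\le M$ and each word of length $L$, create one object of type $a$ if the word is odd and two if it is even. This uses at most $n$ objects. Any others are placed last in every permutation.

Given the signs, let $\phi_a(w)$ be their sum over objects of type $a$ whose words begin with $w$. Spread $\phi_a$ uniformly within each word of length $L$, making it a measure on $\Omega$ with $g_\ell=0$ for $\ell\ge L$. For every shorter word $w$, the difference $\phi_a(w,0)-\phi_a(w,2)$ is odd. Thus $|g_\ell|\ge1/2$ whenever $\ell<L$ and $\omega_{\ell+1}=1$. Lemma A.1 gives

$$\int|G_{\phi_a}|\,d\lambda\ge cL^{1/2}\quad\text{for every }a.\tag{D.2}$$

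*The permutations.* For $i\le m$ and $s=0,1,2$, permutation $(i,s)$ lists first the class of objects whose types have $\sigma_{ia}=1$ and then the class with $\sigma_{ia}=-1$. Within a class, objects are ordered by their words according to $<_s$. The other $K-3m$ permutations are arbitrary.

It remains to order each *block*, meaning the objects of one class that share a word. Number the objects of a block $z=0,\ldots,b-1$. Give $z$ position $z$ when $s=0$, and position $(z+\lfloor b/2\rfloor)\bmod b$ when $s=1$. When $s=2$, list the objects in decreasing order of the sum of those two positions. Counting from zero, the $r$th smallest of these sums is $\lfloor b/2\rfloor+r$ or, for even $b$, possibly one less. The three positions of any object therefore add to within $1/2$ of $3(b-1)/2$.

*The partial sums.* Fix $i$ and a block. For each $s$, average the $b$ partial sums that end in the block, and then add the three averages. An object of the block receives a total coefficient within $2/b$ of $3/2$. The other objects of its class are counted as in (A.2). For a block with word $w$, the result is thus within 2 of

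$$\beta_i^\pm+G_{\phi_i^\pm}(w),$$

where the sign identifies the class, $\phi_i^\pm$ is defined as in Appendix A, and $\beta_i^\pm$ does not depend on $w$.

For $i\in I$, every block has at least $M/4$ objects, and $(M/4)3^L\ge n/24$. Also, $\int|\beta+G|\,d\lambda\ge\frac12\int|G|\,d\lambda$ for any constant $\beta$ and any $G$ of mean zero. The absolute partial sums of the three permutations $(i,s)$ therefore total at least

$$\frac n{24}\Big(\frac12\int|\boldsymbol\sigma_i'\mathbf G|\,d\lambda-4\Big),$$

where $\mathbf G$ has entries $G_{\phi_a}$. Sum over $i\in I$ and divide by $Kn$. By (A.5), Jensen's inequality, and (D.2), the result is at least $c(ML)^{1/2}-C$. This proves (D.1). ∎
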